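\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\FB}{FB}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Emax}{E_{\max}}
\newcommand{\Eavg}{E_{\mathrm{avg}}}

\title{Prediction-Correction of Optimal Order for Nonsmooth\\ Time-Varying Optimization via Secant Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

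\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a deterministic algorithm with $C$ gradients per sample can track the minimizer of a strongly convex time-varying function plus a convex nonsmooth function on $\R^n$. We keep the assumptions under which prediction-correction is known to give an error $O(T^2)$ in the sampling period $T$. For $C\ge2$ the optimal error is $\Theta(T^{a_C})$, where $a_j=1$ for $j<0$ and $a_j=a_{j-1}+a_{j-1-n}$ for $j\ge0$, so that $a_C\ge C+2$. For $C=1$ it is $\Theta(T^2)$ at the worst samples and $\Theta(T^{5/2})$ on average. Our algorithms converge globally and use no second derivatives. They take $O(\log(1/T))$ proximal steps per sample, which is necessary when $n\ge2$.
\end{abstract}

\section{Introduction}
This paper concerns the time-varying problem
\begin{equation}\label{eq:problem}
x^*(t)=\argmin_{x\in\R^n}\{f(x;t)+g(x)\},
\end{equation}
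with a smooth, strongly convex cost $f$ and an arbitrary closed, proper, convex term $g$. The cost is revealed at the instants $t_k=kT$. At each of them an algorithm must return an estimate $x_k$ of $x_k^*:=x^*(t_k)$, after a limited amount of computation. We measure its accuracy by
\[
\Emax=\limsup_{k\to\infty}\|x_k-x_k^*\|,\qquad
\Eavg=\limsup_{k\to\infty}\frac1k\sum_{l=1}^k\|x_l-x_l^*\|\le\Emax .
\]
Sparse signal recovery, predictive control and robotics all lead to such problems; see the survey \cite{survey}.

Prediction-correction methods \cite{smklr,sd} first solve a forecast of the next problem, and then refine the result on the observed cost. Bastianello, Simonetto and Carli extended them to \eqref{eq:problem} by means of forward-backward envelopes \cite{bsc} and splittings \cite{bsc2}. For $P$ prediction and $C$ correction steps of a solver with rate $\zeta<1$, their sharpest bound \cite[Th.~2]{bsc} is
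\begin{equation}\label{eq:old}
\Emax=O(\zeta^CT^2)+O(\zeta^{P+C}T),
\end{equation}
provided that $T$ is small and $x_0$ is close to $x_0^*$. Here an additional gradient improves the constant but not the order.

Higher orders are known with more information or more regularity. A Newton correction, which needs the Hessian of the new cost, gives $O(T^4)$ \cite{dkrv,smklr}. Extrapolation of the costs \cite{bcs} or of the iterates \cite{sharp} gives $O(T^p)$, but requires $p$ bounded time derivatives of the gradient or of the trajectory. Under the assumptions of \cite{bsc}, these extrapolation bounds do not go beyond order two. Recent works allocate iterations under a total budget \cite{musavi} or drop strong convexity \cite{tvapg}. The lower bound of \cite{madden} concerns infinite dimension and assumes only bounded drift.

We keep the assumptions of \cite{bsc} and find the optimal order for every gradient budget and every dimension. To our knowledge it was not known before. Our contributions are: \emph{(i)} a globally convergent algorithm that, with $C\ge2$ gradients per sample, achieves $\Emax=O(T^{a_C})$, where
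\begin{equation}\label{eq:a}
a_j=1\quad(j<0),\qquad a_j=a_{j-1}+a_{j-1-n}\quad(j\ge0);
\end{equation}
\emph{(ii)} an algorithm that achieves both $\Emax=O(T^2)$ and $\Eavg=O(T^{5/2})$ with a single gradient per sample; \emph{(iii)} matching lower bounds for all deterministic algorithms. In particular, two gradients suffice for the order four of a Newton correction, in any dimension.

\begin{remark}
Our first algorithm builds on Wolfe's secant method \cite{wolfe}. For static equations, that method has as its order the positive root of $\tau^{n+1}=\tau^n+1$, the characteristic equation of \eqref{eq:a}, if the iterates stay in general position; see \cite{jankowska}, which also studies maximality. Safeguards against degeneracy appear in \cite{gragg,martinez}, and \cite{griewank} removes the position hypothesis by using adjoint derivatives. Approximate Jacobians are carried across samples in \cite{dinh}. Our predictor applies the cost extrapolation of \cite{bcs} to affine models.
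\end{remark}

\begin{remark}
Our second algorithm uses set-membership estimation \cite{schweppe}, and its analysis is inspired by the geometric potentials of contextual search \cite{leme,liu}. The lower bounds use resisting oracles \cite{ny} and, for $C=1$, a division of time into blocks as in \cite{besbes}.
\end{remark}

\paragraph*{Organization} Sec.~\ref{sec:alg} states the assumptions and the algorithms. Sec.~\ref{sec:conv} gives the results and outlines their proofs. Sec.~\ref{sec:ex} illustrates them and Sec.~\ref{sec:end} concludes. Complete proofs are in the Appendix.

\paragraph*{Basic definitions} Norms are Euclidean or induced, $\|\cdot\|_F$ is the Frobenius norm, and $\Ball$ is the closed unit ball. The coordinate vectors $e_i$ are indexed modulo $n$. We write $\mathcal S_{m,L}(\R^n)$ for the $m$-strongly convex functions with $L$-Lipschitz gradient, $\Gamma_0(\R^n)$ for the closed proper convex functions, and $\mathcal H$ for the symmetric matrices with spectrum in $[m,L]$. A compact convex set $U=-U$ has support function $\ell_U(u)=\max_{p\in U}\ip pu$ and radius $\rad U=\max_{\|u\|=1}\ell_U(u)$. Finally, $F_k=\nabla_xf(\cdot;t_k)$ and $H_k=\nabla_{xx}f(x_k^*;t_k)$.

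\section{Prediction-Correction with Secant Models}\label{sec:alg}
The following assumptions are those of \cite{bsc}. We take $0<m<L$ and $C_0,\dots,C_3>0$.

\begin{assumption}\label{as:1}
$f(\cdot;t)\in\mathcal S_{m,L}(\R^n)$ for all $t\ge0$, and $g\in\Gamma_0(\R^n)$.
\end{assumption}
\begin{assumption}
$\|\nabla_{tx}f\|\le C_0$ everywhere.
\end{assumption}
\begin{assumption}\label{as:3}
$f$ is three times differentiable, with $\|\nabla_{xxx}f\|\le C_1$, $\|\nabla_{xtx}f\|\le C_2$ and $\|\nabla_{ttx}f\|\le C_3$ everywhere.
\end{assumption}

Nothing else is asked of $g$, so the trajectory is in general only Lipschitz. An \emph{algorithm with $C$ gradients per sample} knows $g$, $T$ and the constants above. At sample $k\ge1$ it evaluates $F_k$ at no more than $C$ adaptively chosen points of $\R^n$, called queries, and then returns $x_k$.

Fix a step-size $\gamma\in(0,1/L]$ and set
\[
\rho=1-\gamma m,\qquad R=\frac4{1-\rho},\qquad h=\frac{C_0T}m,\qquad
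M=\max\Big\{\frac{C_1}m,\frac{C_2}{C_0},\frac{mC_3}{C_0^2}\Big\}.
\]

\subsection{Prediction-correction}
Both phases work on affine models of the gradient. Let $B\in\mathcal H$ be the current estimate of the Hessian. A query $y$ made at sample $l$ gives the model
\[
A_{l,y}(x)=F_l(y)+B(x-y).
\]
One query $\bar y_l$ is retained from each sample, and we forecast $F_k$ by
\[
\hat A_k=2A_{k-1,\bar y_{k-1}}-A_{k-2,\bar y_{k-2}},
\]
using the current $B$ in both terms. For a model $A$, let $\FB_N(A,z)$ be the result of $N$ forward-backward steps $z\mapsto\prox_{\gamma g}(z-\gamma A(z))$. These steps do not evaluate $f$.

Both algorithms begin with the \emph{warm-up} iteration
\begin{equation}\label{eq:warm}
x_k=\prox_{\gamma g}\big(x_{k-1}-\gamma F_k(x_{k-1})\big),\qquad \bar y_k=x_{k-1}.
\end{equation}
Let $k_0$ be the least $k\ge1$ with $\rho^{k-1}\|x_1-x_0\|\le3h$. It is known after the first sample.

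\subsection{Secant memory}
When $C\ge2$, two queries of the same sample give a pair $(s,d)$: their difference and the difference of their gradients, scaled by a common factor. We keep the $n$ latest pairs, across samples, as the columns of matrices $S$ and $D$. The estimate $B$ is the Frobenius projection of $DS^{-1}$ onto $\mathcal H$, obtained by symmetrizing and clipping eigenvalues.

To keep $S$ well conditioned, each query is displaced along a coordinate axis by a fixed multiple of the current error bound. Given a prediction horizon $N_0=P\ge1$ and correction horizons $N_1,\dots,N_C\ge1$, put $\sigma=2nR$ and $K=16\sigma^3M$. The error bounds are
\begin{equation}\label{eq:eps}
\eps_j=Rh\quad(j<0),\qquad
\eps_j=\big(\rho^{N_j}+K\eps_{j-1-n}\big)\eps_{j-1}\quad(0\le j\le C).
\end{equation}

\subsection{Proposed algorithms}
Algorithm~\ref{alg:1} treats $C\ge2$. Each gradient costs $O(n^3)$ additional operations, and each forward-backward step costs $O(n^2)$ operations and one proximal evaluation.

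\begin{algorithm}[ht]
\caption{Prediction-correction with $C\ge2$ gradients per sample.}\label{alg:1}
\begin{algorithmic}[1]
\Require $x_0$, $\gamma$, horizons $N_0,\dots,N_C$.
\State run \eqref{eq:warm} through sample $k_0+n$; at $k=k_0+i$, $1\le i\le n$, also store the pair $\big(e_i,[F_k(x_{k-1}+he_i)-F_k(x_{k-1})]/h\big)$
\State compute $B$ and set $\nu=n+1$
\For{$k>k_0+n$}
\State $z_0=\FB_{N_0}(\hat A_k,x_{k-1})$ \Comment{prediction, before $t_k$}
\For{$j=0,\dots,C-1$} \Comment{correction, at $t_k$}
\State evaluate $F_k$ at $y_j=z_j+\sigma\eps_je_{\nu+j}$
\State if $j\ge1$, store $\big(y_{j-1}-y_j,\,F_k(y_{j-1})-F_k(y_j)\big)/(\sigma\eps_{j-1})$ and update $B$
\State $z_{j+1}=\FB_{N_{j+1}}(A_{k,y_j},z_j)$
\EndFor
\State $x_k=z_C$, \ $\bar y_k=y_{C-1}$, \ $\nu\gets\nu+C-1$
\EndFor
\end{algorithmic}
\end{algorithm}

With a single query $y_k=\bar y_k$ per sample, a difference of gradients mixes curvature with drift. Second differences cancel the drift to first order. Put $Q=R+4n^2$, $r=5Qh$, $\lambda=mMr$, and
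\[
s_k=\frac{y_k-2y_{k-1}+y_{k-2}}r,\qquad
d_k=\frac{F_k(y_k)-2F_{k-1}(y_{k-1})+F_{k-2}(y_{k-2})}r .
\]
We maintain a set $\mathcal B_k$ of Hessians compatible with the data, and a set $U_k\subset\R^n$ that measures its size in each direction. Starting from $\mathcal B_{k_0+3}=\mathcal H$ and $U_{k_0+3}=(L/\lambda)\Ball$, let
\begin{equation}\label{eq:sets}
\begin{aligned}
\mathcal B_{k+1}&=\{B\in\mathcal H:\ \|B-B'\|\le\lambda\text{ and }\|d_k-B's_k\|\le\lambda\text{ for some }B'\in\mathcal B_k\},\\
U_{k+1}&=U_k'+\Ball,\qquad U_k'=\{p\in U_k:\ |\ip p{s_k}|\le1\}.
\end{aligned}
\end{equation}
Algorithm~\ref{alg:2} displaces its query only when the uncertainty is large and the motion of the trajectory reveals little. It uses $\eta=(2n)^{-n-1}$, $\Lambda=n/\eta$, $\delta=2\Lambda\sqrt T/\eta$ and $N=\lceil\log T/\log\rho\rceil$. Choices are made by any fixed rule.

\begin{algorithm}[ht]
\caption{Prediction-correction with one gradient per sample.}\label{alg:2}
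\begin{algorithmic}[1]
\Require $x_0$, $\gamma$.
\State run \eqref{eq:warm} through sample $k_0$, and return $x_{k_0}$ at the next $n+2$ samples
\State query $y_{k_0+1}=y_{k_0+2}=x_{k_0}$
\State at $k=k_0+2+i$, $1\le i\le n$, query $y_k=2y_{k-1}-y_{k-2}+he_i$ and apply \eqref{eq:sets}
\For{$k\ge k_1:=k_0+n+3$}
\State choose $B\in\mathcal B_k$; set $z_k=\FB_N(\hat A_k,x_{k-1})$ and $\bar s_k=(z_k-2y_{k-1}+y_{k-2})/r$
\If{$\rad U_k>T^{-1/2}$ and $\ell_{U_k}(\bar s_k)\le\Lambda$}
\State $y_k=z_k+r\delta u$, where $\|u\|=1$ and $\ell_{U_k}(u)=\rad U_k$ \Comment{a probe}
\Else
\State $y_k=z_k$
\EndIf
\State evaluate $F_k(y_k)$, set $x_k=\FB_N(A_{k,y_k},y_k)$, and apply \eqref{eq:sets}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg:2} is meant to settle what one gradient per sample can achieve. We do not bound the arithmetic cost of maintaining \eqref{eq:sets}.
\end{remark}

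\section{Convergence Analysis}\label{sec:conv}
We first bound the errors of the two algorithms, and then show that their orders cannot be improved.

\begin{theorem}\label{th:1}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $C\ge2$, and let $T\le\bar T:=2m/(KR^2C_0)$. For every $x_0$ and all horizons $N_0,\dots,N_C\ge1$, Algorithm~\ref{alg:1} is well defined and
\[
\|x_k-x_k^*\|\le\eps_C\qquad\text{for all }k>k_0+n.
\]
In particular, the horizons $N_j=\lceil a_{j-1-n}\log(KRh)/\log\rho\rceil$ give
\[
\Emax\le\frac{(2KRh)^{a_C}}{2K}=O(T^{a_C}),
\]
with at most $(a_C-1)\log(KRh)/\log\rho+C+1$ proximal evaluations per sample.
\end{theorem}

Taking instead $N_1=\dots=N_C=1$ gives $\Emax\le(\rho+KRh)^C(\rho^P+KRh)Rh$. Since $\rho$ is at most the rate $\zeta$ used in \cite{bsc}, this recovers \eqref{eq:old} with the same number of steps, from any initial point and without second derivatives. Unlike those in \eqref{eq:old}, our constants depend on $n$.

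\begin{theorem}\label{th:2}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. For all sufficiently small $T$ and every $x_0$, Algorithm~\ref{alg:2} is well defined and
\[
\Emax=O(T^2),\qquad\Eavg=O(T^{5/2}).
\]
The threshold on $T$ and the implied constants depend only on $n,m,L,\gamma,C_0,\dots,C_3$.
\end{theorem}

\begin{theorem}\label{th:3}
For every $n,C\ge1$ there are $c,T_0>0$, depending only on $n,C,m,L,C_0,\dots,C_3$, with the following property. Let $T\le T_0$, and take any deterministic algorithm with $C$ gradients per sample. Among the problems satisfying Assumptions~\ref{as:1}--\ref{as:3}:
\begin{enumerate}
\item[(i)] there is one with $\|x_k-x_k^*\|\ge cT^{a_C}$ for all $k\ge1$, even if at sample $k$ the algorithm is also given the functions $f(\cdot;t)$, $t\le t_{k-1}$;
\item[(ii)] if $C=1$, there is one with $\Emax\ge cT^2$ and one with $\Eavg\ge cT^{5/2}$.
\end{enumerate}
\end{theorem}

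Hence the deterministic minimax values of $\Emax$ and $\Eavg$ are both $\Theta(T^{a_C})$ for $C\ge2$. For $C=1$ they are $\Theta(T^2)$ and $\Theta(T^{5/2})$, respectively. The next statement shows that, for $n\ge2$, any order above one requires $\Omega(\log(1/T))$ proximal evaluations per sample.

\begin{proposition}\label{pr:prox}
Let $n\ge2$. There is $c\in(0,1)$, depending only on $n$ and $L/m$, with the following property. Suppose that a deterministic algorithm knows $f$ but accesses $g$ only through $N$ proximal evaluations per sample, with arbitrary step-sizes. Then $\Eavg\ge c^{2N+1}h$ on some problem satisfying Assumptions~\ref{as:1}--\ref{as:3}.
\end{proposition}

As in \cite{bsc}, the upper bounds combine an approximation error with an early termination error. In Theorem~\ref{th:1}, a correction multiplies the current error by the error in $B$. The latter is governed by the oldest query in memory, which leads to \eqref{eq:a}. In Theorem~\ref{th:2}, a probe of length $O(T^{3/2})$ about every $T^{-1/2}$ samples keeps the error in $B$ at $O(\sqrt T)$. Kinks of the trajectory can still spoil individual predictions. A potential on the sets $U_k$ shows that each such loss is repaid by what it reveals about the Hessian.

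For Theorem~\ref{th:3}(i) we perturb $f$ without changing its gradient on a hyperplane through the last $n$ queries. Because Hessians are symmetric, such a perturbation pushes the gradient in essentially one direction, and the next hyperplane might contain the resulting path of minimizers. We construct a term $g$ that bends every such path out of every hyperplane, at each relevant scale.

\section{Example}\label{sec:ex}
Consider a robust version of the elastic net problem of \cite{bsc}:
\[
f(x;t)=\sum_i\sqrt{1+(\ip{v_i}x-b_i(t))^2}+\frac{1-\alpha}2\|x\|^2,\qquad g(x)=\alpha\|x\|_1,
\]
with finitely many measurements and $0<\alpha<1$. The assumptions hold whenever the $b_i$ are smooth with bounded first and second derivatives, however often the support of $x^*(t)$ changes. The table lists the orders that our theorems guarantee, which are optimal over the whole class. They are computed from the theorems; we report no simulations.
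\begin{center}
\begin{tabular}{c|cc|ccccc}
&$C=1$, $\Emax$&$C=1$, $\Eavg$&$C=2$&$C=3$&$C=4$&$C=5$&$C=6$\\\hline
$n=1$&2&5/2&5&8&13&21&34\\
$n=2$&2&5/2&4&6&9&13&19\\
$n=3$&2&5/2&4&5&7&10&14\\
$n\ge6$&2&5/2&4&5&6&7&8\\\hline
\eqref{eq:old} with $P=\infty$&2&2&2&2&2&2&2
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:end}
We have found the optimal tracking order for \eqref{eq:problem} for every number of gradients per sample and every dimension. The algorithms need exact gradients and bounds on the constants in the assumptions, and we have not optimized the dependence on $n$ and $L/m$. Lower bounds for randomized algorithms and an inexpensive version of Algorithm~\ref{alg:2} are left for future work.

\appendix
\section{Proofs of the Upper Bounds}
Strong monotonicity of $F_k+\partial g$ and the mean value inequality give
\begin{gather}
\|x_k^*-x_{k-1}^*\|\le h,\qquad
\|F_k(x)-2F_{k-1}(x)+F_{k-2}(x)\|\le mMh^2,\label{eq:drift}\\
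\|\nabla F_l(y)-H_k\|\le mM\Delta_k(y,l),\qquad
\Delta_k(y,l):=\|y-x_k^*\|+(k-l)h\quad(l\le k).\label{eq:hess}
\end{gather}
For a query $y$ made at sample $l$ we write simply $\Delta_k(y)$.

\subsection{Approximation error}
Integrating \eqref{eq:hess} along the segment from $y$ to $x_k^*$ yields, for any matrix $B$,
\begin{equation}\label{eq:model}
\|A_{l,y}(x_k^*)-F_l(x_k^*)-(B-H_k)(x_k^*-y)\|\le mM\Delta_k(y)^2 .
\end{equation}
If $\Delta_k(\bar y_{k-1})$ and $\Delta_k(\bar y_{k-2})$ are at most $\Delta$, then \eqref{eq:model} and \eqref{eq:drift} give
\begin{equation}\label{eq:pred}
\|\hat A_k(x_k^*)-F_k(x_k^*)-(B-H_k)(x_k^*-2\bar y_{k-1}+\bar y_{k-2})\|\le mM(3\Delta^2+h^2).
\end{equation}

Number the pairs of Algorithm~\ref{alg:1} in order of storage. Call the $i$-th pair \emph{regular} if $\|s-e_i+\theta e_{i+1}\|\le2/\sigma$ for some $\theta\in[0,1-2/R]$.

\begin{lemma}\label{le:secant}
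Suppose that the $n$ pairs in memory are regular and come from queries with $\Delta_k\le2\sigma\eps$. Then $S$ is invertible and $\|B-H_k\|\le2\sigma^2mM\eps$.
\end{lemma}
\begin{proof}
We have $S=P_1-P_2\Theta+E$, where $P_1,P_2$ are permutation matrices, $\Theta$ is diagonal with $\|\Theta\|\le1-2/R$, and $\|E\|\le2\sqrt n/\sigma\le1/R$. Hence $\|S^{-1}\|\le R$. Each pair satisfies $\|s\|\le2$ and $d=\bar Hs$, where $\bar H$ is the mean Hessian on the segment between its two queries. By \eqref{eq:hess}, $\|d-H_ks\|\le4\sigma mM\eps$. Thus
\[
\|DS^{-1}-H_k\|_F\le4\sqrt nR\sigma mM\eps\le2\sigma^2mM\eps .
\]
Projection onto the convex set $\mathcal H\ni H_k$ does not increase this distance.
\end{proof}

\subsection{Early termination errors}
Let $A$ be affine with linear part $B\in\mathcal H$. We have $x_k^*=\prox_{\gamma g}(x_k^*-\gamma F_k(x_k^*))$ and $\|I-\gamma B\|\le\rho$, and the proximal map is nonexpansive. One step from $z$ therefore ends within $\rho\|z-x_k^*\|+\gamma\|A(x_k^*)-F_k(x_k^*)\|$ of $x_k^*$. Since $\gamma/(1-\rho)=1/m$, iteration gives
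\begin{equation}\label{eq:fb}
\|\FB_N(A,z)-x_k^*\|\le\rho^N\|z-x_k^*\|+\|A(x_k^*)-F_k(x_k^*)\|/m .
\end{equation}

During the warm-up, put $b_k=\|x_{k-1}-x_k^*\|$. The map in \eqref{eq:warm} is a $\rho$-contraction that fixes $x_k^*$. So $b_{k+1}\le\rho b_k+h$ and $b_1\le\|x_1-x_0\|/(1-\rho)$. By the definition of $k_0$,
\begin{equation}\label{eq:entry}
\|x_{k-1}-x_k^*\|\le\frac{3h+h}{1-\rho}=Rh
\end{equation}
for $k\ge k_0$, up to and including the first sample after the warm-up.

\subsection{Overall error bound}
We prove Theorem~\ref{th:1}. The condition $T\le\bar T$ means $KRh\le2/R$. As $\rho=1-4/R$, induction in \eqref{eq:eps} gives
\begin{equation}\label{eq:decay}
0<\eps_j\le(1-2/R)\eps_{j-1}\qquad(0\le j\le C).
\end{equation}
We claim that at the start of each sample $k>k_0+n$:
\begin{enumerate}
\item[(a)] $\|x_{k-1}-x_k^*\|\le Rh$;
\item[(b)] all pairs stored so far are regular;
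\item[(c)] every query of a sample $l\in[k_0,k)$ lies within $(\sigma+1)Rh$ of $x_l^*$.
\end{enumerate}
For $k=k_0+n+1$ this follows from \eqref{eq:entry}, with $\theta=0$ in (b).

Assume (a)--(c) at sample $k$. Each sample after $k_0$ stores at least one pair. Hence the queries in memory, as well as $\bar y_{k-1}$ and $\bar y_{k-2}$, come from samples $l\ge k-n-1$. They satisfy
\begin{equation}\label{eq:oldq}
\Delta_k\le(\sigma+1)Rh+2(n+1)h\le2\sigma Rh .
\end{equation}
Lemma~\ref{le:secant}, \eqref{eq:pred} and $\sigma\ge8$ give
\[
\|\hat A_k(x_k^*)-F_k(x_k^*)\|\le(12\sigma^3+12\sigma^2+1)mM(Rh)^2\le mK(Rh)^2 .
\]
By \eqref{eq:fb} and (a), $\|z_0-x_k^*\|\le\eps_0$.

Now let $0\le j<C$, and suppose that $\|z_i-x_k^*\|\le\eps_i$ for $0\le i\le j$. Then $\Delta_k(y_i)\le(\sigma+1)\eps_i\le2\sigma\eps_i$. If $j\ge1$, the new pair has number $\nu+j-1$ and
\[
s=e_{\nu+j-1}-\frac{\eps_j}{\eps_{j-1}}e_{\nu+j}+\frac{z_{j-1}-z_j}{\sigma\eps_{j-1}},
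\]
so it is regular by \eqref{eq:decay}. All queries in memory satisfy $\Delta_k\le2\sigma\eps_{j-n}$. Indeed, for $j\ge n$ they are $y_{j-n},\dots,y_j$, while for $j<n$ we have $\eps_{j-n}=Rh$ and \eqref{eq:oldq} applies to the older ones. Lemma~\ref{le:secant} and \eqref{eq:model} now give
\[
\|A_{k,y_j}(x_k^*)-F_k(x_k^*)\|\le4\sigma^3mM\eps_{j-n}\eps_j+4\sigma^2mM\eps_j^2\le mK\eps_{j-n}\eps_j .
\]
By \eqref{eq:fb}, $\|z_{j+1}-x_k^*\|\le\eps_{j+1}$.

We conclude that $\|x_k-x_k^*\|\le\eps_C$, and we have verified (b) and (c) for $k+1$ along the way. Since $\eps_C+h\le(R-2)h+h\le Rh$, (a) holds for $k+1$ as well.

For the particular horizons, let $q=KRh\le1/2$, so that $\rho^{N_j}\le q^{a_{j-1-n}}\le\frac12(2q)^{a_{j-1-n}}$. The inequality $2K\eps_j\le(2q)^{a_j}$ holds for $j<0$. By induction,
\[
2K\eps_j=(\rho^{N_j}+K\eps_{j-1-n})\,2K\eps_{j-1}\le(2q)^{a_{j-1-n}+a_{j-1}}=(2q)^{a_j}.
\]
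The count of proximal evaluations follows from $\sum_{j=0}^Ca_{j-1-n}=a_C-1$. This proves Theorem~\ref{th:1}.\hfill$\blacksquare$

\subsection{One gradient per sample}
For a compact convex set $U=-U$ define the widths and the potential
\[
w_i(U)=\min_{\dim X=i}\ \max_{u\in X,\,\|u\|=1}\ell_U(u),\qquad\Phi(U)=\sum_{i=1}^nw_i(U),
\]
where $X$ ranges over linear subspaces. Each $w_i$ is monotone under inclusion, and $w_i(U+b\Ball)=w_i(U)+b$. Also $\rad U\le\Phi(U)\le n\rad U$. By the Courant--Fischer theorem, the widths of an ellipsoid are its semi-axes.

We use two classical facts about a convex body $V=-V$ \cite{ball}. By John's theorem, some centered ellipsoid $E$ satisfies $E\subset V\subset\sqrt nE$. By Brunn's theorem, the central section has the largest volume among parallel hyperplane sections of $V$.

\begin{lemma}\label{le:width}
Let $U'\subset U$ be nonempty, compact, convex and symmetric about $0$. If a unit vector $u$ satisfies $\ell_{U'}(u)\le\eta\ell_U(u)$, then $\Phi(U)-\Phi(U')\ge\eta\ell_U(u)$.
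\end{lemma}
\begin{proof}
We may assume $\omega:=\ell_U(u)>0$. Put $V=U+\eta\omega\Ball$ and $V'=U'+\eta\omega\Ball$, and let $a$ be the $(n-1)$-volume of $V\cap u^\perp$. Since $V'\subset V\cap\{|\ip\cdot u|\le2\eta\omega\}$, Brunn's theorem gives $\vol V'\le4\eta\omega a$. The body $V$ contains a double cone over its central section, so $\vol V\ge2\omega a/n$.

By John's theorem, $\vol V$ and $\vol\Ball\cdot\prod_iw_i(V)$ agree up to a factor $n^{n/2}$, and likewise for $V'$. Therefore
\[
\prod_i\frac{w_i(V')}{w_i(V)}\le n^n\cdot2n\eta=2^{-n}.
\]
Some $i$ thus has $w_i(V)\ge2w_i(V')$, whence $w_i(U)-w_i(U')\ge w_i(V')\ge\eta\omega$. The other widths do not increase.
\end{proof}

We now prove Theorem~\ref{th:2}. Implied constants depend only on the parameters listed there. We shall maintain
\begin{equation}\label{eq:inv}
\|y_l-x_l^*\|\le Qh,\qquad\|x_l-x_l^*\|\le Qh\qquad(l>k_0).
\end{equation}

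\subsubsection{Validity of the sets}
Suppose that \eqref{eq:inv} holds for $y_k,y_{k-1},y_{k-2}$. Since $Q\ge8$, we have $\|s_k\|\le(4Q+2)h/r\le1$, and the three queries satisfy $\Delta_k\le(Q+4)h\le r/3$. Apply \eqref{eq:model} to them with $B=H_k$ and weights $1,-2,1$, and use \eqref{eq:drift}. This gives
\[
\|d_k-H_ks_k\|\le mM(4r^2/9+h^2)/r\le\lambda .
\]
Moreover $\|H_{k+1}-H_k\|\le2mMh\le\lambda$. Hence $H_k\in\mathcal B_k$ as long as \eqref{eq:inv} holds for $l<k$.

Under the same condition, $(B-H_k)v\in2\lambda U_k$ for all $B\in\mathcal B_k$ and all unit $v$. This is clear at $k=k_0+3$. For the inductive step take $B,B'$ as in \eqref{eq:sets}. By symmetry of the matrices, $|\ip{(B'-H_k)v}{s_k}|\le\|(B'-H_k)s_k\|\le2\lambda$, so $(B'-H_k)v\in2\lambda U_k'$. The vector $(B-H_{k+1})v$ differs from it by at most $2\lambda$, as required. Consequently
\begin{equation}\label{eq:unc}
\|B-H_k\|\le2\lambda\rad U_k,\qquad\|(B-H_k)s\|\le2\lambda\ell_{U_k}(s)\qquad(B\in\mathcal B_k,\ s\in\R^n).
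\end{equation}

\subsubsection{Error at each sample}
We show by induction on $k\ge k_1$ that \eqref{eq:inv} holds for $l<k$ and that
\begin{equation}\label{eq:pot}
\Phi(U_k)\le n(T^{-1/2}+1).
\end{equation}
For $k_0<l<k_1$ we have $\|y_l-x_{k_0}\|\le n^2h$ and, by \eqref{eq:entry}, $\|x_{k_0}-x_l^*\|\le(R+n+2)h$. This gives \eqref{eq:inv}. The first $n$ vectors $s_l$ are $e_i/(5Q)$, so $U_{k_1}\subset[-5Q-n,5Q+n]^n$. Thus $\Phi(U_{k_1})=O(1)$, and \eqref{eq:pot} holds for small $T$.

Assume the claim at $k$. By \eqref{eq:unc}, $\|B-H_k\|=O(\sqrt T)$. Since $\rho^N\le T$, \eqref{eq:pred} and \eqref{eq:fb} give
\begin{equation}\label{eq:z}
\|z_k-x_k^*\|\le O(T^2)+\|(B-H_k)(x_k^*-2y_{k-1}+y_{k-2})\|/m=O(T^{3/2}).
\end{equation}
As $r\delta=O(T^{3/2})$, also $\|y_k-x_k^*\|=O(T^{3/2})$. Then \eqref{eq:model} and \eqref{eq:fb} give
\begin{equation}\label{eq:x}
\|x_k-x_k^*\|\le O(\sqrt T)\,\|y_k-x_k^*\|=O(T^2).
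\end{equation}
For small $T$ this proves \eqref{eq:inv} at $l=k$, and hence $\|s_k\|\le1$.

Write $\ell_k=\ell_{U_k}(\bar s_k)$ and $G_k=\Phi(U_k)-\Phi(U_k')\ge0$, so that $\Phi(U_{k+1})=\Phi(U_k)-G_k+n$. There are three cases.
\begin{itemize}
\item If $\ell_k>\Lambda$, then $s_k=\bar s_k$ and $\ell_{U_k'}(s_k)\le1\le\eta\ell_k$. Lemma~\ref{le:width} with $u=s_k/\|s_k\|$ gives $G_k\ge\eta\ell_k\ge n$.
\item At a probe, $s_k=\bar s_k+\delta u$, so $\ell_{U_k'}(u)\le(1+\Lambda)/\delta\le\eta T^{-1/2}\le\eta\ell_{U_k}(u)$. Lemma~\ref{le:width} gives $G_k\ge\eta T^{-1/2}$, which is at least $n$ for small $T$.
\item Otherwise $\rad U_k\le T^{-1/2}$, so $\Phi(U_k)\le nT^{-1/2}$.
\end{itemize}
In each case \eqref{eq:pot} holds at $k+1$. This completes the induction, and \eqref{eq:x} gives $\Emax=O(T^2)$.

\subsubsection{Average error}
Over the first $J$ samples from $k_1$, telescoping gives $\sum G_k\le nJ+\Phi(U_{k_1})=O(J)$. By the cases above, $\sum\ell_k=O(J)$ and there are $O(J\sqrt T)$ probes.

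In \eqref{eq:z}, write $x_k^*-2y_{k-1}+y_{k-2}=r\bar s_k+(x_k^*-z_k)$. For small $T$ we have $\|B-H_k\|\le m/2$, so the second term can be absorbed into the left side. By \eqref{eq:unc}, $\|z_k-x_k^*\|\le O(T^2)(1+\ell_k)$. Therefore
\[
\sum\|y_k-x_k^*\|\le O(JT^2)+O(J\sqrt T)\,r\delta=O(JT^2).
\]
Now \eqref{eq:x} gives $\Eavg=O(T^{5/2})$, which proves Theorem~\ref{th:2}.\hfill$\blacksquare$

\section{Proofs of the Lower Bounds}
Let $\mu=(m+L)/2$. Fix a smooth $\beta:\R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Fix a smooth $\chi:\R^n\to[0,1]$, supported in the open unit ball and equal to $1$ on $\frac12\Ball$. The constant $\epsilon\in(0,\frac12]$ is small in terms of $m,L,C_0,\dots,C_3$. No constant depends on $T$ or on the algorithm, and auxiliary symbols are local to each subsection. Adding idle queries if needed, we assume that the budget is used in full.

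\subsection{Proof of Theorem~\ref{th:3}(i)}
\begin{lemma}\label{le:bend}
There is a function $G(x)=\sum_{i=1}^{3n}\cos\ip{\omega_i}x$ with the following property. For each $\bar\tau>0$ there is $b(\bar\tau)>0$ such that
\[
\max_{0\le\tau\le\bar\tau}|\ip v{\nabla G(w+\tau u)}-\alpha(\tau)|\ge b(\bar\tau)
\]
for all $w\in\R^n$, all unit vectors $u,v$, and all affine $\alpha:\R\to\R$.
\end{lemma}
\begin{proof}
Choose the entries of the $\omega_i$ algebraically independent over $\mathbb Q$. If $c^1,\dots,c^n\in\mathbb Z^{3n}$ are linearly independent, so are the $n$ vectors $\sum_ic_i^l\omega_i$. Indeed, their determinant is a nonzero integer polynomial in those entries.

Fix $u$ and $v$. At most $n-1$ of the $\omega_i$ are orthogonal to $v$. The valid relations of the forms $\ip{\omega_i}u=0$ and $\ip{\omega_i\pm\omega_l}u=0$, $i\ne l$, have coefficient vectors of rank at most $n-1$. A basis chosen among them involves at most $2n-2$ indices, and the other relations involve only those indices. So some $i$ has $\ip{\omega_i}v\ne0$, with $|\ip{\omega_i}u|$ nonzero and different from every other $|\ip{\omega_l}u|$.

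For any phases $\theta_i$, the function $\tau\mapsto\sum_i\ip{\omega_i}v\sin(\theta_i+\tau\ip{\omega_i}u)$ is therefore not affine on $[0,\bar\tau]$. Its uniform distance from the affine functions is continuous in $(u,v,\theta)$. Taking the phases modulo $2\pi$, compactness gives a positive minimum.
\end{proof}

\subsubsection{The problem}
Let $r_j=T^{a_j}$ with $T\le1$, so that $r_j=r_{j-1}r_{j-1-n}\le Tr_{j-1}$ for $j\ge0$. Define
\[
\Psi(w)=\frac{\|w\|^2}4+\vartheta\sum_{i=0}^Cr_i^2G(w/r_i),\qquad
\vartheta=\frac1{4(C+1)\sup\|\nabla^2G\|}.
\]
Then $\frac14I\preceq\nabla^2\Psi\preceq\frac34I$, so the conjugate $\Psi^*$ is finite and $\frac43$-strongly convex. Thus $g=\mu(\Psi^*-\frac12\|\cdot\|^2)$ belongs to $\Gamma_0(\R^n)$. We take
\[
f(x;t)=\mu\Big(\frac{\|x\|^2}2+\sum_{k\ge1}\beta(t/T-k)\varphi_k(x)\Big),\qquad
\|\nabla^i\varphi_k\|\le\epsilon T^{3-i}\quad(i=1,2,3),
\]
with smooth $\varphi_k$. Then $\nabla_{xx}f-\mu I$, $\nabla_{tx}f$ and the derivatives in Assumption~\ref{as:3} are all $O(\epsilon)$, so the assumptions hold. The minimizer at $t_k$ is characterized by
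\begin{equation}\label{eq:fix}
x=\nabla\Psi(-\nabla\varphi_k(x)).
\end{equation}
The costs up to time $t_{k-1}$ do not depend on $\varphi_k$, so we may construct the $\varphi_k$ one at a time.

Fix $k$. Let $y_0,\dots,y_{C-1}$ be the queries, and put $y_C=x_k$. We build functions $\varphi^{-1}=0$ and $\varphi^j=\varphi^{j-1}+\tau_j\psi_j$ for $0\le j\le C$. The query $y_j$ is answered using $\varphi^j$. Let $p_j$ solve \eqref{eq:fix} with $\varphi^j$ in place of $\varphi_k$. For small $T$ we ensure, with constants $c_j>0$:
\begin{enumerate}
\item[(a)] $\nabla\psi_j$ vanishes at $y_0,\dots,y_{j-1}$, and $\|\tau_j\nabla^i\psi_j\|\le\epsilon T^{3-i}/(C+1)$ for $i=1,2,3$;
\item[(b)] $\|p_j-p_{j-1}\|\le2r_j$;
\item[(c)] $\dist(p_j,\mathcal P_j)\ge c_jr_j$ for an affine hyperplane $\mathcal P_j$ containing all $y_i$ with $\max\{0,j-n+1\}\le i\le j$.
\end{enumerate}
Then $\varphi_k=\varphi^C$ is admissible and agrees with every answer, and (c) gives $\|x_k-x_k^*\|\ge c_CT^{a_C}$. It remains to carry out step $j$, given the earlier steps. Write $p=p_{j-1}$.

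\subsubsection{Choice of $\psi_j$}
We find $\psi_j$ with zero gradient at the earlier queries, with $\|\nabla^i\psi_j\|=O(T^{3-i})$ for $i=1,2,3$, and with $\nabla\psi_j(p)=-r_ju$ for a unit vector $u$. For $j=0$ take $\psi_0=-r_0\ip{e_1}\cdot$.

For $j\ge1$ let $d=\frac12\min\{1,c_0,\dots,c_{j-1}\}\,r_{j-1-n}\le T$. For $0\le i\le j-1-n$ and small $T$, (b) and (c) give
\[
\|y_i-p\|\ge c_ir_i-2\sum_{i<l<j}r_l\ge c_ir_i/2\ge d .
\]
The other earlier queries lie in $\mathcal P_{j-1}$. Let $u$ be the unit normal pointing from $p$ toward $\mathcal P_{j-1}$, let $\delta=\min\{d,\dist(p,\mathcal P_{j-1})\}$, and set
\[
\psi_j(x)=\frac{r_j}{2\delta}\big(\delta-\ip u{x-p}\big)^2\chi\Big(\frac{x-p}d\Big).
\]
Then $\nabla\psi_j(p)=-r_ju$, and $\nabla\psi_j$ vanishes at distance $d$ or more from $p$. It also vanishes on $\mathcal P_{j-1}$: either this hyperplane misses the support, or the squared factor is zero on it.

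Since $\delta$ is at least a constant times $r_{j-1}$, we have $r_j/\delta=O(r_{j-1-n})=O(d)$. As $\delta\le d$, it follows that $\|\nabla^i\psi_j\|=O(d\cdot d^{2-i})=O(T^{3-i})$. Hence (a) holds for all $\tau_j\in[0,\bar\tau_j]$, with a constant $\bar\tau_j\in(0,1]$.

\subsubsection{Choice of $\tau_j$}
The point $y_j$ is determined by the earlier answers. Any $n$ points of $\R^n$ lie in a hyperplane, so we can choose $\mathcal P_j$ through the required points. Let $v$ be its unit normal.

For $\tau\in[0,\bar\tau_j]$, let $p(\tau)$ solve \eqref{eq:fix} for $\varphi^{j-1}+\tau\psi_j$. Put $w=-\nabla\varphi^{j-1}(p)$, so that $p=\nabla\Psi(w)$. The map $\nabla\Psi$ is nonexpansive, and the Hessian of $\varphi^{j-1}+\tau\psi_j$ has norm at most $\epsilon T\le\frac12$. Therefore
\[
\|p(\tau)-\nabla\Psi(w+\tau r_ju)\|\le\epsilon T\|p(\tau)-p\| .
\]
This gives $\|p(\tau)-p\|\le2r_j$, which is (b), and then
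\[
p(\tau)=\frac{w+\tau r_ju}2+\vartheta\sum_{i=0}^Cr_i\nabla G\Big(\frac{w+\tau r_ju}{r_i}\Big)+O(Tr_j).
\]
A term with $i<j$ is affine in $\tau$ up to $O(r_j^2/r_i)=O(Tr_j)$. A term with $i>j$ is $O(r_i)=O(Tr_j)$. The signed distance from $p(\tau)$ to $\mathcal P_j$ thus equals
\[
\vartheta r_j\big[\ip v{\nabla G(w/r_j+\tau u)}-\alpha(\tau)\big]+O(Tr_j)
\]
for an affine $\alpha$. For small $T$, Lemma~\ref{le:bend} provides $\tau_j$ satisfying (c) with $c_j=\vartheta b(\bar\tau_j)/2$. There are only $C+1$ steps, so one threshold $T_0$ serves for all of them.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:3}(ii)}
Take $g=0$ and $f(x;t)=\mu\big(\frac12\|x\|^2+\int_0^{\ip{e_1}x}v(\xi;t)\,d\xi\big)$. The assumptions hold if $v$ is smooth and its first and second derivatives are $O(\epsilon)$. Let $\xi_k$ be the first coordinate of the $k$-th query. We construct two problems that give the same answers.

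The first is $v_1(\xi;t)=-\sum_{k\ge1}p_k\beta(t/T-k)$, where $p_k=-\epsilon T^2$ if $\xi_k\ge0$ and $p_k=\epsilon T^2$ otherwise. This is well defined, because $\xi_k$ depends only on earlier answers. Its minimizers are $p_ke_1$.

Keep the resulting sequence $(\xi_k)$. For $D\in\{1,\sqrt T\}$ define
\[
q(\xi;t)=\sum_{i\ge1}\alpha_iD^2\beta(t/D-i)\tanh(\xi/D).
\]
Block $i$ consists of the samples with $|t_k/D-i|<\frac12$. Let $\alpha_i$ be the largest number in $(0,\epsilon]$ such that $|q(\xi_k;t_k)|\le\epsilon T^2$ throughout this block. The second problem is
\[
v_2(\xi;t)=v_1(\xi;t)+q(\xi;t)-\sum_{k\ge1}q(\xi_k;t_k)\beta(t/T-k).
\]
Both $v_1$ and $v_2$ have first and second derivatives $O(\epsilon)$, and they agree at every $(\xi_k;t_k)$. The algorithm therefore makes the same queries and returns the same outputs on both.

Let $\Delta_k$ be the distance between the two minimizers at $t_k$. The gradient of the second cost at $p_ke_1$ is $\mu[q(p_k;t_k)-q(\xi_k;t_k)]e_1$. Since $p_k\xi_k\le0$ and $L\le2\mu$,
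\[
\Delta_k\ge\tfrac12\big(|q(p_k;t_k)|+|q(\xi_k;t_k)|\big).
\]
If $\alpha_i<\epsilon$, some sample of block $i$ has $\Delta_k\ge\epsilon T^2/2$. If $\alpha_i=\epsilon$, each sample with $|t_k/D-i|\le\frac14$ has
\[
\Delta_k\ge\tfrac12\epsilon D^2\tanh(\epsilon T^2/D)\ge\epsilon^2DT^2/4,
\]
and for small $T$ there are at least $D/(4T)$ such samples.

For $D=1$, every block thus contains a sample with $\Delta_k\ge\epsilon^2T^2/4$. For $D=\sqrt T$, every block has $\sum\Delta_k\ge\epsilon^2T^2/16$, and there is one block per $T^{-1/2}$ samples. At each sample the errors on the two problems sum to at least $\Delta_k$. Hence one of the problems has $\Emax\ge\epsilon^2T^2/8$ when $D=1$, and one has $\Eavg\ge\epsilon^2T^{5/2}/32$ when $D=\sqrt T$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:prox}}
Take $f(x;t)=\frac12\ip{Hx}x-C_0t\ip{e_1}x$ with $H=\operatorname{diag}(m,L,\dots,L)$. Take $g=\frac m2\|\cdot\|^2+\psi$, where $\psi$ is smooth and $\|\nabla^2\psi\|\le m$. Initially $\psi=0$, so that $x_k^*=(kh/2)e_1$, and the open balls of radius $h/4$ about these points are disjoint.

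For each sample not yet completed we maintain an open ball centered at its minimizer. On this ball $\psi$ is affine, and no earlier proximal answer lies in it. For such a ball, with center $p$ and radius $r$, a \emph{move} $u\in\{0,e_1,e_2\}$ adds
\[
\kappa mr\ip u{x-p}\chi((x-p)/r)
\]
to $\psi$. The constant $\kappa\in(0,\frac12]$ is small enough that this term has Hessian norm at most $m$. A move preserves the bound on $\nabla^2\psi$, the earlier answers and the other minimizers. It sends the minimizer $p$ to $p(u)=p-\kappa mr(H+mI)^{-1}u$, which is within $r/4$ of $p$.

If the answer to a proximal query under the current $g$ lies in none of the balls, we return it. Otherwise let $y(u)$ be the answer after move $u$ in the ball concerned. It stays in that ball, since outside it the equation for the proximal point is unchanged.

We claim that some move has $\|y(u)-p(u)\|\ge c'r$, where $c'=\kappa(L-m)/(8(L+m))$. If not, all three points $y(u)$ are within $r/2$ of $p$. There the added term is affine, so $y(u)=y(0)-\theta ru$ with the same scalar $\theta$ for $u=e_1$ and $u=e_2$. Then $|\theta-\kappa/2|<2c'$ and $|\theta-\kappa m/(m+L)|<2c'$, contradicting the choice of $c'$. We make this move, return $y(u)$, and replace the ball by the open ball of radius $c'r$ about $p(u)$.

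When $x_k$ is returned, one of the moves $0,e_1$ in its ball gives $\|x_k-x_k^*\|\ge\kappa r/4$. We make it and retire the ball. Each initial ball is modified finitely often, so the construction defines a smooth convex $g$ consistent with all answers.

The first $k$ samples use at most $Nk$ queries, so at least half of the first $k$ balls shrink at most $2N$ times. Thus $\Eavg\ge\kappa(c')^{2N}h/32$, and $c=\min\{c',\kappa/32\}$ works.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{survey} A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol. 108, no. 11, 2020.
\bibitem{smklr} A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, ``A class of prediction-correction methods for time-varying convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 64, no. 17, 2016.
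\bibitem{sd} A. Simonetto and E. Dall'Anese, ``Prediction-correction algorithms for time-varying constrained optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 65, no. 20, 2017.
\bibitem{bsc} N. Bastianello, A. Simonetto, and R. Carli, ``Prediction-correction for nonsmooth time-varying optimization via forward-backward envelopes,'' arXiv:1902.03073, 2019.
\bibitem{bsc2} N. Bastianello, A. Simonetto, and R. Carli, ``Prediction-correction splittings for nonsmooth time-varying optimization,'' in \emph{Proc. European Control Conference}, 2019.
\bibitem{dkrv} A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, ``An Euler--Newton continuation method for tracking solution trajectories of parametric variational inequalities,'' \emph{SIAM J. Control Optim.}, vol. 51, no. 3, 2013.
\bibitem{bcs} N. Bastianello, R. Carli, and A. Simonetto, ``Extrapolation-based prediction-correction methods for time-varying convex optimization,'' \emph{Signal Processing}, vol. 210, 109089, 2023.
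\bibitem{sharp} T. Kamijima, N. Marumo, and A. Takeda, ``A simple yet highly accurate prediction-correction algorithm for time-varying optimization,'' arXiv:2504.05798, 2025.
\bibitem{musavi} N. Musavi, O. J. R. Chuy, M. Ornik, and M. T. Hale, ``Computationally constrained first-order prediction-correction approach for time-varying convex optimization,'' arXiv:2610.38820, 2026.
\bibitem{tvapg} T. Kamijima, N. Marumo, and A. Takeda, ``Accelerated proximal gradient method for non-strongly convex time-varying optimization,'' arXiv:2610.11425, 2026.
\bibitem{madden} L. Madden, S. Becker, and E. Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400, 2020.
\bibitem{wolfe} P. Wolfe, ``The secant method for simultaneous nonlinear equations,'' \emph{Comm. ACM}, vol. 2, no. 12, 1959.
\bibitem{jankowska} J. Jankowska, ``Theory of multivariate secant methods,'' \emph{SIAM J. Numer. Anal.}, vol. 16, 1979.
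\bibitem{gragg} W. B. Gragg and G. W. Stewart, ``A stable variant of the secant method for solving nonlinear equations,'' \emph{SIAM J. Numer. Anal.}, vol. 13, 1976.
\bibitem{martinez} J. M. Mart\'inez, ``Three new algorithms based on the sequential secant method,'' \emph{BIT}, vol. 19, 1979.
\bibitem{griewank} A. Griewank, S. Schlenkrich, and A. Walther, ``A quasi-Newton method with optimal r-order without independence assumption,'' Matheon preprint, 2006.
\bibitem{dinh} Q. Tran Dinh, C. Savorgnan, and M. Diehl, ``Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization,'' \emph{SIAM J. Optim.}, vol. 22, no. 4, 2012.
\bibitem{schweppe} F. C. Schweppe, ``Recursive state estimation: Unknown but bounded errors and system inputs,'' \emph{IEEE Trans. Automat. Control}, vol. 13, no. 1, 1968.
\bibitem{leme} R. Paes Leme and J. Schneider, ``Contextual search via intrinsic volumes,'' in \emph{Proc. FOCS}, 2018.
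\bibitem{liu} A. Liu, R. Paes Leme, and J. Schneider, ``Optimal contextual pricing and extensions,'' in \emph{Proc. SODA}, 2021.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{besbes} O. Besbes, Y. Gur, and A. Zeevi, ``Non-stationary stochastic optimization,'' \emph{Operations Research}, vol. 63, no. 5, 2015.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\end{thebibliography}
\end{document}
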